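# ON THE UNIQUE SOLVABILITY OF SYMMETRIC BANDED TOEPLITZ ABSOLUTE VALUE EQUATIONS: THE SHARP ORDER OF A POINTWISE CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The absolute value equation (AVE) $Ax-B|x|=b$ is uniquely solvable when $\|A^{-1}\|\|B\|<1$. Let $A$ and $B$ be symmetric Toeplitz matrices of size $n$ with at most $2w+1$ diagonals and symbols $f\ge0$, $f\not\equiv0$, and $g$. We determine how far the norm condition can be replaced by the pointwise condition $|g|\le\delta f$. For $w\ge3$, the threshold for $\delta$ is
$$\min\{n,\kappa^{1/(2w-2)}\}^{3-w},\qquad \kappa=\max f/\min f,$$
up to factors depending only on $w$. Below a fixed multiple of this quantity, the AVE is uniquely solvable and the generalized Newton method solves it in at most $n+1$ steps. At a larger fixed multiple, we construct positive definite pairs for which some right-hand sides admit no solution. Consequently, every $\delta<1$ suffices for three diagonals, the best constant lies strictly between $0$ and $1$ for five and seven diagonals, and no positive constant suffices for nine.

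**MSC 2020.** 90C33, 15B05, 65H10.

**Keywords.** Absolute value equations, Toeplitz matrices, Unique solvability, Generalized Newton method.

## 1. INTRODUCTION

This paper is concerned with the absolute value equation
$$Ax-B|x|=b,\tag{1}$$
with $A,B\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$. Extending results of Mangasarian and Meyer [11] and Mangasarian [10] for $B=I$, Achache [1] proved that (1) has exactly one solution for every $b$ if
$$\|A^{-1}\|\,\|B\|<1,\tag{2}$$
and that the generalized Newton method converges globally if this product is below $1/4$.

The test problems of [1] are families of symmetric tridiagonal Toeplitz matrices. In [1, Problem 15], solvability is checked for all sizes by comparing each eigenvalue of $B$ with the eigenvalue of $A$ that has the same eigenvector. This comparison does not imply (2) in general, although (2) holds in that example. It does suggest a much weaker hypothesis.

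Let $A$ and $B$ be symmetric banded Toeplitz matrices with symbols $f\ge 0$ and $g$. As $n\to\infty$, the product in (2) tends to $\max|g|/\min f$, cf. [4]. The comparison of corresponding eigenvalues amounts instead to
$$|g|\le\delta f\quad\text{on the unit circle},\tag{3}$$
with $\delta<1$. Unlike (2), this allows $f$ to vanish, as it does for discretized differential operators. We ask for which $\delta$ the conclusions of [1] follow from (3).

Several improvements of (2) are known; see the survey [9]. Wu and Shen [16] showed that $\|A^{-1}B\|<1$ suffices, and Rohn *et al.* [14] that $\rho(|A^{-1}B|)<1$ suffices. The hypothesis for the Newton method was weakened in [2], [7], [8], [13]. It is also a basic fact of band Toeplitz preconditioning [5], [6] that (3) confines the eigenvalues of $A^{-1}B$ to $[-\delta,\delta]$. With $\kappa=\max f/\min f$, one obtains
$$\|A^{-1}\|\|B\|\le\delta\kappa,\qquad \|A^{-1}B\|\le\delta\sqrt\kappa .$$
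Thus [1] covers $\delta<\kappa^{-1}$ and [16] covers $\delta<\kappa^{-1/2}$. We know of no better earlier condition in terms of (3), and of no earlier counterexample.

We show that for $2w+1$ diagonals, $w\ge3$, the correct order is
$$\delta\asymp \ell^{\,3-w},\qquad \ell=\min\{n,\kappa^{1/(2w-2)}\},\tag{4}$$
with constants depending only on $w$. In particular, up to seven diagonals an absolute constant suffices, however ill-conditioned $A$ is. This case includes pairs with $\|A^{-1}B\|\to\infty$. With nine diagonals, for every $\delta>0$ there are symbols $0<g\le\delta f$ such that, for all large $n$, the AVE has no solution for an open half-space of right-hand sides.

Section 2 proves the sufficient condition, and Section 3 treats the Newton method. Section 4 gives the matching construction and some explicit examples. Section 5 contains concluding remarks.

We use the following notation. The Euclidean and spectral norms are written $\|\cdot\|$, the spectral radius is $\rho$, and $e$ is the vector of ones. Absolute values and inequalities are understood entrywise. A complex sequence $(u_k)_{k\in\mathbb Z}$ is identified with the series $\sum u_k\zeta^k$, so that products are convolutions, and $\|u\|_1=\sum|u_k|$. The space $\mathbb C^n$ is identified with $\mathcal P=\operatorname{span}\{\zeta,\dots,\zeta^n\}$. A *symbol of degree at most $w$* is a sum $f=\sum_{|j|\le w}f_j\zeta^j$ with $f_j=f_{-j}\in\mathbb R$, and $T_n(f)=(f_{k-j})_{k,j=1}^n$. Inequalities between symbols refer to $|\zeta|=1$. Constants denoted by $C$, and those implied by $O(\cdot)$, depend only on $w$.

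## 2. THE UNIQUE SOLVABILITY OF THE TOEPLITZ AVE

In this section and the next we work under the following hypothesis.

**Assumption 1.** *$A=T_n(f)$ and $B=T_n(g)$, where $f,g$ are symbols of degree at most $w$, $f\ge0$, $f\not\equiv0$, and $|g|\le\delta f$.*

The matrix $A$ is then positive definite. We put $\kappa=\infty$ if $f$ has a zero. The matrix $A^{-1}B$ will be estimated in a norm weighted by the distance to the ends of the index range.

**Definition 2.** *Let $\omega_k=\min\{k,n+1-k\}$ for $1\le k\le n$, and $\omega_k=0$ otherwise. We write $\|x\|_\omega=\max_{1\le k\le n}|x_k|/\omega_k$ and use the same notation for the induced matrix norm.*

### 2.1. Reformulation as an orthogonal projection

In this subsection, let $w\ge3$ and $f>0$, and put
$$m=w-1,\qquad L=\kappa^{1/(2m)}.$$
By the Fejér–Riesz theorem [15, §1.2], after multiplying $f$ and $g$ by a common positive number we have
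$$f(\zeta)=h(\zeta)h(1/\zeta),\qquad h(\zeta)=\prod_{i=1}^w(1-r_i\zeta),\qquad |r_i|<1.$$
The polynomial $h$ is real, so the list $r_1,\dots,r_w$ is closed under conjugation. Some $r_i$ may be zero.

The substitution $\zeta\mapsto-\zeta$ only changes signs of entries of $A^{-1}B$. We may therefore assume $\operatorname{Re}r_1\ge0$. Set
$$\eta=\max_i|1-r_i|\in(0,2),\qquad h^{[i]}=\frac{h}{1-r_i\zeta}.$$

For any sequence $u$, define
$$\mathcal Ru=A^{-1}\big((fu)_1,\dots,(fu)_n\big)^T\in\mathcal P.$$
This depends only on the values of $u$ on $\{1,\dots,n\}$ and on the two boundary blocks
$$Z_-=\{1-w,\dots,0\},\qquad Z_+=\{n+1,\dots,n+w\}.$$

**Lemma 3.** *The map $\mathcal R$ is the identity on $\mathcal P$, vanishes on sequences with $fu=0$, and commutes with the reflection $k\mapsto n+1-k$. With $\varphi=g/f$, we have $A^{-1}By=\mathcal R(\varphi y)$ for $y\in\mathcal P$. If $u$ has finite support, then $h\,\mathcal Ru$ is the orthogonal projection of $hu$ onto $h\mathcal P$.*

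*Proof.* The first assertions follow from the definition and the symmetry of $f$. For the last one, $\langle h(u-\mathcal Ru),h\zeta^k\rangle=(f(u-\mathcal Ru))_k=0$ for $1\le k\le n$. □

The next lemma bounds the Taylor coefficients of reciprocal polynomials.

**Lemma 4.** *Let $k\ge1$ and $\nu=\min\{k,L\}$. If $F$ is one of the functions $1/h^{[i]}$, $\eta/h$, $1/(kh)$, then*
$$\max_{0\le j\le k}|F_j|\le C\nu^{m-1},\qquad \Big(\sum_{j=0}^k|F_j|^2\Big)^{1/2}\le C\nu^{m-1/2}.$$

*Proof.* Consider the circle $|\zeta|=R=1-1/(2k)$, and put $M=\max_i|1-r_i\zeta|$. Since $R\ge1/2$, we have $|r_i-r_j|\le4M$. Also $1-|r_i|\le M$. As $\operatorname{Re}r_1\ge0$,
$$|1-r_1|\le(1-|r_1|)+|r_1-\bar r_1|\le5M,$$
and so $\eta\le9M$. Moreover, every factor $|1-r_i\zeta|$ is at least $1/(2k)$. In all three cases, therefore,
$$|F|\le9\sum_i|h^{[i]}|^{-1}\quad\text{on }|\zeta|=R.\tag{5}$$

Since $h(0)=1$, we have $\max f\ge1$. Hence $|h|\ge\kappa^{-1/2}=L^{-m}$ on the unit circle, and by the minimum principle on the whole disc. Thus $|h^{[i]}|\ge L^{-m}/2$ and $|h^{[i]}|\ge(2k)^{-m}$ on $|\zeta|=R$. It follows that $X=|h^{[i]}|^{-1/m}\le2\nu$ there.

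If $X>t$, one of the $m$ factors of $h^{[i]}$ has modulus below $1/t$. For $0\le c\le1$ we have $|1-ce^{\mathrm i\theta}|\ge\frac12|1-e^{\mathrm i\theta}|$, so the set $\{X>t\}$ has angular measure at most $C/t$. For $p=m$ and $p=2m$, both of which exceed $1$, this gives
$$\int X^p\,d\theta\le C\int_0^{2\nu}t^{p-2}\,dt\le C\nu^{p-1}.$$
Now use (5), the formulas of Cauchy and Parseval, and $R^{-k}\le2$. □

We next estimate the effect of boundary values that are nearly linear.

**Lemma 5.** *Let $u$ be supported on $Z_-$. Suppose that $|u_k-ck|\le\eta$ on $Z_-$ for some $c$ with $|c|\le1$. Then*
$$|(\mathcal Ru)_k|\le C\min\{\omega_k,L\}^{m-1},\qquad 1\le k\le n.$$

*Proof.* Let $p=\sum_{k\ge1}(hu)_k\zeta^k$. This polynomial has degree at most $w$, and $\|p\|_1\le C$. By telescoping,
$$\sum_{k\ge1}\big((1-\zeta)^wu\big)_k=-\big((1-\zeta)^mu\big)_0=O(\eta),$$
because a difference of order $m\ge2$ annihilates linear sequences. Since $\|h-(1-\zeta)^w\|_1\le C\eta$, we obtain $|p(1)|\le C\eta$.

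Write $p=(1-\zeta)q+p(1)\zeta$. For each $i$ there is then a polynomial $q^{[i]}$ with
$$p=(1-r_i\zeta)q+\eta q^{[i]},\qquad \|q\|_1+\|q^{[i]}\|_1\le C.\tag{6}$$
In particular $p/h=q/h^{[1]}+q^{[1]}\eta/h$, and Lemma 4 yields
$$\max_{j\le k}|(p/h)_j|\le C\min\{k,L\}^{m-1}.\tag{7}$$

We turn $p/h$ into a polynomial by averaging, in the spirit of the approximants of reciprocals studied in [3]. Put
$$N=\max\{1,\lfloor n/(4w)\rfloor\},\qquad K(\zeta)=\Big(\frac1N\sum_{j=0}^{N-1}\zeta^j\Big)^2,\qquad K^{[i]}(\zeta)=K(r_i\zeta).$$
Then $N\ge n/(8w)$ and
$$\|K^{[i]}\|_1\le1,\qquad \|K^{[i]}\|\le N^{-1/2},\qquad \|(1-r_i\zeta)K^{[i]}\|\le2N^{-3/2}.\tag{8}$$
Since $K(1)=1$, the polynomial $\chi=\prod_i(1-K^{[i]})$ is divisible by $h$. Let $v=p\chi/h$. If $N=1$, then $v=0$. Otherwise $v(0)=0$ and $\deg v\le2wN\le n/2$. In both cases $v\in\mathcal P$, and (7) together with $\|\chi\|_1\le2^w$ gives
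$$|v_k|\le C\min\{\omega_k,L\}^{m-1}.\tag{9}$$

Let $d=\mathcal Ru-v$. The elements of $h\mathcal P$ are supported on positive indices, so by Lemma 3, $hd$ is the projection of $p-hv=p(1-\chi)$ onto $h\mathcal P$. Using $1-\chi=\sum_iK^{[i]}\prod_{j<i}(1-K^{[j]})$, (6) and (8), we get
$$\|hd\|\le2^w\sum_i\|pK^{[i]}\|\le Cn^{-1/2}(\eta+1/n).$$
Apply the Cauchy–Schwarz inequality to $d=(1/h)(hd)$. For $1\le k\le n$, Lemma 4 gives
$$|d_k|\le Cn^{-1/2}\Big(\eta+\frac1k\Big)\Big(\sum_{j=0}^k|(1/h)_j|^2\Big)^{1/2}\le C\min\{k,L\}^{m-1}.$$
The quantity $\|hd\|^2=d^*Ad$ does not change when $d$ is reflected. Hence the same bound holds for $|d_k|$ with $n+1-k$ in place of $k$ on the right. Combining the two bounds with (9) proves the lemma. □

The following lemma treats a single pole close to one of the $r_i$.

**Lemma 6.** *Let $r\in\{r_1,\dots,r_w\}$, $\varepsilon=1-|r|$ and $|z-r|=\varepsilon/2$. For $y\in\mathcal P$ with $|y|\le\omega$, define*
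$$u_k=\varepsilon\sum_{j\ge1}z^{j-1}y_{k+j},\qquad k\in\mathbb Z.$$
*Then $|(\mathcal Ru)_k|\le C\big(\omega_k+\min\{\omega_k,L\}^{m-1}\big)$ for $1\le k\le n$.*

*Proof.* Put $\lambda=\min\{n,1/\varepsilon\}$. We have $|z|\le1-\varepsilon/2$ and $\omega_{k+j}\le\min\{n,\omega_k+j\}$. Therefore
$$|u_k|\le2\omega_k+4\lambda.\tag{10}$$
Moreover,
$$u_{k-1}=zu_k+\varepsilon y_k,\qquad u_k=u_0z^{-k}\ \ (k\le0),\qquad u_k=0\ \ (k\ge n).\tag{11}$$
Note also that $\varepsilon\le\eta$.

If $\varepsilon\ge1/2$, then $|u_k|\le10\omega_k$ for $1\le k\le n$, $|u_k|\le16\eta$ on $Z_-$, and $u=0$ on $Z_+$. The claim follows from Lemmas 3 and 5.

Let now $\varepsilon<1/2$. Write $r=\bar\sigma e^{-\tau}$, where $|\sigma|=1$ and $\varepsilon\le\tau\le2\varepsilon$. Then
$$|1-\sigma z|\le\tfrac32\varepsilon,\qquad |1-\sigma|\le2\eta.\tag{12}$$
Define
$$t(s)=\frac{\sinh(\tau(n+1-s))}{\sinh(\tau(n+1))},\qquad \hat u_k=u_k-u_0\sigma^kt(k).$$
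The sequence $\sigma^kt(k)$ is a combination of $\bar r^{\,k}$ and $r^{-k}$. Both are annihilated by $f$, since $f(1/\bar r)=f(r)=0$. Hence $\mathcal R\hat u=\mathcal Ru$. On $[1-w,n+w]$ we have
$$|t'|\le C\tau\coth(\tau(n+1))\le C/\lambda,\qquad |t|\le C,\qquad |t''|=\tau^2|t|\le C\varepsilon^2.\tag{13}$$

Consider first the boundary blocks. Let $k\in Z_-$, and recall that $|u_0|\le4\lambda$ and $\lambda\varepsilon\le1$. Taylor's formula and (11)–(13) give
$$\hat u_k=\sigma^ku_0\big((\sigma z)^{-k}-t(k)\big)=ck+O(\eta),\qquad c=u_0\big(1-\sigma z-t'(0)\big),$$
$$\hat u_{n+1-k}=-u_0\sigma^{n+1-k}t(n+1-k)=c'k+O(\eta),\qquad c'=u_0\sigma^{n+1}t'(n+1).$$
Here $|c|,|c'|\le C$. By Lemma 5, scaling and reflection, each block contributes at most $C\min\{\omega_k,L\}^{m-1}$ to the modulus of the $k$th entry of $\mathcal R\hat u$.

It remains to prove that $|\hat u_k|\le C\omega_k$ for $1\le k\le n$. If $\omega_k\ge\lambda$, this follows from (10) and $0\le t(k)\le1$. Suppose that $\omega_k<\lambda$. We have $\hat u_0=\hat u_{n+1}=0$, and by (10)–(13), for $1\le j\le n+1$,
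$$|\hat u_j-\sigma\hat u_{j-1}|\le|1-\sigma z||u_j|+\varepsilon|y_j|+|u_0||t(j)-t(j-1)|\le C(1+\varepsilon\omega_j).$$
Between $k$ and the nearer of $0$ and $n+1$, we have $\varepsilon\omega_j\le1$. Adding these $\omega_k$ inequalities gives $|\hat u_k|\le C\omega_k$. □

### 2.2. The sufficient condition

**Proposition 7.** *For each $w\ge3$ there is a constant $C_w$ such that, under Assumption 1,*
$$\|A^{-1}B\|_\omega\le C_w\,\delta\,\ell^{\,w-3},\qquad \ell=\min\{n,\kappa^{1/(2w-2)}\}.$$

*Proof.* Suppose first that $f>0$, and keep the notation of Subsection 2.1. The function
$$\varphi(z)\prod_{i=1}^w\frac{z-r_i}{1-\bar r_iz}=\frac{z^wg(z)}{h(z)^2}$$
is analytic on the closed unit disc. Its modulus is at most $\delta$ on the circle, and hence on the disc.

Put $\varepsilon_i=1-|r_i|$, and let $\Omega$ be the union of the discs $|z-r_i|<\varepsilon_i/2$. On $\partial\Omega$,
$$|1-\bar r_iz|\le2\varepsilon_i+|z-r_i|\le5|z-r_i|,$$
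so $|\varphi|\le5^w\delta$ there. All poles of $\varphi$ in the unit disc lie in $\Omega$. Its Fourier coefficients therefore satisfy
$$\varphi_{-j}=\frac1{2\pi\mathrm i}\int_{\partial\Omega}\varphi(z)z^{j-1}\,dz,\qquad j\ge1.\tag{14}$$

Let $|y|\le\omega$. Since $\varphi_j=\varphi_{-j}$,
$$(\varphi y)_k=\varphi_0y_k+\sum_{j\ge1}\varphi_{-j}y_{k+j}+\sum_{j\ge1}\varphi_{-j}y_{k-j}.$$
The arcs of $\partial\Omega$ on the $i$th circle have total length at most $\pi\varepsilon_i$. By (14), the first sum is thus an integral of the sequences of Lemma 6 against a complex measure of total variation at most $w5^w\delta/2$. The second sum has the same form after reflection, and $|\varphi_0|\le\delta$. Lemmas 3 and 6 give
$$|(A^{-1}By)_k|\le C\delta\big(\omega_k+\min\{\omega_k,L\}^{w-2}\big)\le C\delta\,\ell^{\,w-3}\omega_k .$$

If $f$ has a zero, then $\ell=n$. Apply the result to $f+s$ and let $s\downarrow0$, using that $T_n(f)$ is nonsingular. □

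The main result of this section follows.

**Theorem 8.** *Under Assumption 1, the AVE (1) has exactly one solution for every $b\in\mathbb R^n$ in each of the following cases:*

(a) *$w=1$ and $\delta<1$;*

(b) *$w\le3$ and $\delta<1/C_3$;*

(c) *$w\ge4$ and $\delta<\ell^{\,3-w}/C_w$.*

*Proof.* The solutions are the fixed points of $x\mapsto A^{-1}B|x|+A^{-1}b$. In cases (b) and (c), this map is a contraction in $\|\cdot\|_\omega$ by Proposition 7.

In case (a), both matrices are polynomials in $T_n(\zeta+\zeta^{-1})$, so $A^{-1}B$ is symmetric. Its eigenvalues lie in $[-\delta,\delta]$, because $\delta A\pm B$ are positive semidefinite. The map is therefore a contraction in the Euclidean norm. □

## 3. THE GENERALIZED NEWTON METHOD FOR THE TOEPLITZ AVE

With $D(x)=\operatorname{diag}(\operatorname{sign}x)$, the iteration of [10], [1] is
$$(A-BD(x^k))x^{k+1}=b.\tag{15}$$
The passage from a small norm of $A^{-1}B$ to finite termination is known, cf. [7], [8], [13]. We include the short argument for our norm.

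**Proposition 9.** *Let $w\ge3$, and let Assumption 1 hold with $\delta\le\ell^{\,3-w}/(5C_w)$. For every $b$ and $x^0$, the iteration (15) is well-defined and satisfies*
$$\|x^{k+1}-x^*\|_\omega\le\tfrac12\|x^k-x^*\|_\omega,$$
*where $x^*$ is the solution of (1). It reaches $x^*$ in at most $n+1$ steps.*

*Proof.* Put $S=A^{-1}B$, so that $\|S\|_\omega\le1/5$. Then $I-SD(x^k)$ is nonsingular, and
$$x^{k+1}-x^*=(I-SD(x^k))^{-1}S\big(D(x^k)x^*-|x^*|\big).$$
The matrix $(I-SD(x^k))^{-1}S$ has $\omega$-norm at most $1/4$.

Let $\mu_k$ be the largest value of $|x_i^*|/\omega_i$ over the indices with $\operatorname{sign}(x_i^k)x_i^*\ne|x_i^*|$, and let $\mu_k=0$ if there are none. At these indices, $|x_i^*|\le|x_i^k-x_i^*|$. Consequently,
$$\mu_{k+1}\le\|x^{k+1}-x^*\|_\omega\le\tfrac12\mu_k\le\tfrac12\|x^k-x^*\|_\omega .$$
The $\mu_k$ take at most $n$ different positive values. Hence $\mu_n=0$ and $x^{n+1}=x^*$. □

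## 4. SHARPNESS AND EXAMPLES

We use two known certificates. The first goes back to [11], [12], and the second belongs to the characterization of unique solvability in [16]; see also [9].

**Lemma 10.** *Let $A,B$ be symmetric and let $v\in\mathbb R^n$ be nonzero.*

(a) *If $|Av|\le Bv$, then (1) has no solution whenever $\langle v,b\rangle>0$.*

(b) *If $|Av|\le|Bv|$, then (1) has more than one solution for some $b$.*

*Proof.* In case (a), $\langle v,Ax-B|x|\rangle=\langle Av,x\rangle-\langle Bv,|x|\rangle\le0$ for all $x$.

In case (b), $(A-DB)v=0$ for a diagonal $D$ with entries in $[-1,1]$. By transposition, $(A-BD)p=0$ for some $p\ne0$. The vectors $x=(D|p|+p)/2$ and $x'=(D|p|-p)/2$ satisfy $x-x'=p$ and $|x|-|x'|=Dp$. They therefore solve (1) with the same $b$. □

In the following construction, $f$ nearly vanishes to order $2$ at $\zeta=1$ and to order $2w-2$ at $\zeta=-1$. The boundary conditions couple these two frequencies.

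**Theorem 11.** *For each $w\ge3$ there are constants $\gamma_w>0$ and $\varepsilon_w\in(0,1/2]$ with the following property. Let $0<\varepsilon\le\varepsilon_w$ and $r=1-\varepsilon$, and define on the unit circle*
$$f=|1+r\zeta|^{2w-2}\,|1-r\zeta|^2,\qquad g=4\gamma_w\varepsilon^{w-1}|1+r\zeta|^{2w-2}.$$
*Then*
$$0<g\le4\gamma_w\varepsilon^{w-3}f,\qquad \kappa\le4^w\varepsilon^{2-2w}.\tag{16}$$
*For every $n\ge1/\varepsilon$, the AVE with $A=T_n(f)$ and $B=T_n(g)$ has no solution for an open half-space of vectors $b$.*

*Proof.* Both numbers $|1\pm r\zeta|$ lie in $[\varepsilon,2]$, and the larger is at least $1$. This gives (16).

Put $m=w-1$. Let $P$ be the polynomial of degree at most $2w-1$ with $P(k)=(-1)^k$ on $Z_-\cup Z_+$, and define
$$v_k=r^k-(-r)^kP(k).$$
This sequence vanishes on $Z_-\cup Z_+$. Hence a Toeplitz matrix whose symbol has degree at most $w$ acts on $v=(v_1,\dots,v_n)^T$ by convolution with the whole sequence.

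Each Lagrange basis polynomial for these nodes is a product of $2w-1$ monic linear factors, divided by a number of modulus at least $n^w$. Each factor is $O(n)$ on $[1-w,n+w]$. On that interval, therefore,
$$|P^{(j)}|\le Cn^{m-j},\qquad 0\le j\le2m.\tag{17}$$

Let $G=(1+r\zeta)^m(1+r/\zeta)^m$, and let $\Delta_+$ and $\Delta_-$ denote the forward and backward differences. On sequences of the form $(-r)^kP(k)$, the factor $1+r\zeta$ replaces $P$ by $\Delta_-P$, and the factor $1+r/\zeta$ replaces $P$ by $(1-r^2-r^2\Delta_+)P$. Thus
$$(Gv)_k=2^m(1+r^2)^mr^k-(-r)^kU(k),\tag{18}$$
where
$$U=\sum_{j=0}^m\binom mj(1-r^2)^{m-j}(-r^2)^j\,\Delta_+^j\Delta_-^mP.\tag{19}$$
By (17), $|\Delta_+^j\Delta_-^mP(k)|\le Cn^{-j}\le C\varepsilon^j$ for $0\le k\le n+1$. Since $1-r^2\le2\varepsilon$, there is a constant $\gamma_w$ such that
$$\mu:=\max_{0\le k\le n+1}|U(k)|\le\gamma_w\varepsilon^m .$$

The remaining factor $(1-r\zeta)(1-r/\zeta)$ of $f$ annihilates $r^k$. For $1\le k\le n$, this gives
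$$|(Av)_k|=r^k\big|U(k-1)+(1+r^2)U(k)+r^2U(k+1)\big|\le4\mu r^k.\tag{20}$$
Choose $\varepsilon_w$ so that $\gamma_w\varepsilon_w^m\le1$. Then (18) gives $(Gv)_k\ge r^k$ for $1\le k\le n$. In particular $v\ne0$, and
$$(Bv)_k\ge4\gamma_w\varepsilon^mr^k\ge|(Av)_k|.$$
Lemma 10(a) now applies. □

Theorem 11 matches the sufficient conditions for every size and every bound on $\kappa$.

**Corollary 12.** *For each $w\ge3$ there are constants $c_w,c_w'>0$ such that the following holds for all $n\ge1$ and $\kappa_0\in[1,\infty]$, with $\ell_0=\min\{n,\kappa_0^{1/(2w-2)}\}$.*

(a) *If Assumption 1 holds with $\kappa\le\kappa_0$ and $\delta\le c_w\ell_0^{3-w}$, then (1) is uniquely solvable for every $b$, and (15) finds the solution in at most $n+1$ steps from any starting point.*

(b) *There are strictly positive symbols satisfying Assumption 1 with $\kappa\le\kappa_0$ and $\delta\le c_w'\ell_0^{3-w}$ for which (1) has no solution for some $b$.*

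*Proof.* Part (a) follows from Theorem 8 and Proposition 9, with $c_w=1/(5C_w)$.

For (b), suppose first that $\ell_0\ge4/\varepsilon_w$, and take $\varepsilon=4/\ell_0$ in Theorem 11. Then $n\ge1/\varepsilon$, and (16) gives $\kappa\le\ell_0^{2w-2}\le\kappa_0$ and $\delta=4^{w-2}\gamma_w\ell_0^{3-w}$.

If $\ell_0<4/\varepsilon_w$, take $f=g=1$. The equation $x-|x|=e$ has no solution, and $\delta=1\le(4/\varepsilon_w)^{w-3}\ell_0^{3-w}$. □

We now give three explicit examples.

**Example 13** (nine diagonals). Let $r=0.99$ and
$$f=|1+r\zeta|^6|1-r\zeta|^2,\qquad g=5\cdot10^{-6}\,|1+r\zeta|^6,$$
so that $0<g\le f/20$. We show that for all large $n$ some right-hand sides admit no solution.

Take $P$ and $v$ from the proof of Theorem 11, with $w=4$. As $n\to\infty$ with fixed parity, Lagrange's formula gives the coefficientwise limit
$$n^{-3}P(ns)\to\tfrac43s^3(1-s)^3\big((1-s)\pm s\big).$$
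By Rodrigues' formula, the third derivative of the limit is $8$ times the Legendre polynomial of degree $3$ or $4$ at $1-2s$. Its modulus is thus at most $8$ on $[0,1]$. The terms of (19) with $j\ge1$ tend to zero, so
$$\limsup_{n\to\infty}\mu\le8(1-r^2)^3<7\cdot10^{-5}.$$
For large $n$, formulas (18) and (20) yield
$$|(Av)_k|\le2.8\cdot10^{-4}r^k<3.1\cdot10^{-4}r^k\le(Bv)_k,$$
and Lemma 10(a) applies.

**Example 14** (five diagonals). Let $n=8$ and, with $\zeta=e^{\mathrm i\theta}$,
$$f=21(2-2\cos\theta),\qquad g=20\cos\theta\,(2-2\cos\theta).$$
Then $|g|\le\frac{20}{21}f$. The coefficients are $(f_0,f_1)=(42,-21)$ and $(g_0,g_1,g_2)=(-20,20,-10)$. Table 1 defines a vector with $v_{9-k}=v_k$ and lists its images.

| $k$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $v_k$ | 47 | 78 | 97 | 106 |
| $(Av)_k$ | 336 | 252 | 210 | 189 |
| $(Bv)_k$ | −350 | 260 | 210 | 190 |

Table 1. Exact values for Example 14.

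Since $|Av|\le|Bv|$, uniqueness fails by Lemma 10(b).

**Example 15** (unbounded norms). Let $f=2-2\cos\theta$ and $g=\delta f\cos\theta$, with $0<\delta\le1/(5C_3)$. Theorem 8 and Proposition 9 apply for every $n$. With $J=T_n(2\cos\theta)$ and the unit vectors $e_1,e_n$, we have for $n\ge2$
$$B=\tfrac\delta2\big(AJ-e_1e_1^T-e_ne_n^T\big),\qquad Ae=e_1+e_n.$$
Applying $A^{-1}B$ to $e_1+e_n$ gives
$$\|A^{-1}B\|\ge\tfrac\delta2\big(\sqrt{n/2}-2\big).$$
For large $n$, this family therefore satisfies neither (2) nor the condition $\|A^{-1}B\|<1$ of [16].

Finally, let $\delta_w$ be the supremum of the numbers $\delta\ge0$ for which Assumption 1 implies unique solvability for all $n$ and $b$.

**Corollary 16.** *We have*
$$\delta_1=1,\qquad 0<\delta_3\le\delta_2\le\tfrac{20}{21},\qquad \delta_w=0\quad(w\ge4).$$

*Proof.* The lower bounds are in Theorem 8. The upper bounds follow, respectively, from the pair $f=g=1$, from Example 14, and from Theorem 11 with $\varepsilon\to0$. □

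## 5. CONCLUDING REMARKS

For symmetric banded Toeplitz pairs with $f\ge0$, we have determined how far the norm condition of [1] can be replaced by a comparison of the symbols at equal frequencies. For $w\ge3$, existence for every right-hand side, unique solvability, and global convergence of the generalized Newton method to a solution all have a threshold of order (4). Uniformly in $n$, this order is $\kappa^{-(w-3)/(2w-2)}$. The exponent $1/2$ supplied by the known norm criterion can thus be lowered for every fixed bandwidth, but no smaller exponent serves all bandwidths.

We have not computed numerical values for the constants $C_w$. The exact values of $\delta_2$ and $\delta_3$, and the best dependence of the constants on $w$, remain open.

## REFERENCES

[1] M. Achache, *On the unique solvability and numerical study of absolute value equations*, J. Numer. Anal. Approx. Theory, **48** (2019), pp. 112–121.

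[2] J.Y. Bello Cruz, O.P. Ferreira, L.F. Prudente, *On the global convergence of the inexact semi-smooth Newton method for absolute value equation*, Comput. Optim. Appl., **65** (2016), pp. 93–108.

[3] C. Bénéteau, A.A. Condori, C. Liaw, D. Seco, A.A. Sola, *Cyclicity in Dirichlet-type spaces and extremal polynomials*, J. Anal. Math., **126** (2015), pp. 259–286.

[4] A. Böttcher, S.M. Grudsky, *Spectral Properties of Banded Toeplitz Matrices*, SIAM, Philadelphia, 2005.

[5] R.H. Chan, *Toeplitz preconditioners for Toeplitz systems with nonnegative generating functions*, IMA J. Numer. Anal., **11** (1991), pp. 333–345.

[6] F. Di Benedetto, G. Fiorentino, S. Serra, *C.G. preconditioning for Toeplitz matrices*, Comput. Math. Appl., **25** (1993), no. 6, pp. 35–45.

[7] A. Griewank, J.-U. Bernt, M. Radons, T. Streubel, *Solving piecewise linear systems in abs-normal form*, Linear Algebra Appl., **471** (2015), pp. 500–530.

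[8] C.-H. Guo, *Comments on finite termination of the generalized Newton method for absolute value equations*, arXiv:2401.12407, 2024.

[9] M. Hladík, H. Moosaei, F. Hashemi, S. Ketabchi, P.M. Pardalos, *An overview of absolute value equations: from theory to solution methods and challenges*, arXiv:2404.06319, 2024.

[10] O.L. Mangasarian, *A generalized Newton method for absolute value equations*, Optim. Lett., **3** (2009), pp. 101–108.

[11] O.L. Mangasarian, R.R. Meyer, *Absolute value equations*, Linear Algebra Appl., **419** (2006), pp. 359–367.

[12] O. Prokopyev, *On equivalent reformulations for absolute value equations*, Comput. Optim. Appl., **44** (2009), pp. 363–372.

[13] M. Radons, S.M. Rump, *Convergence results for some piecewise linear solvers*, Optim. Lett., **16** (2022), pp. 1663–1673.

[14] J. Rohn, V. Hooshyarbakhsh, R. Farhadsefat, *An iterative method for solving absolute value equations and sufficient conditions for unique solvability*, Optim. Lett., **8** (2014), pp. 35–44.

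[15] G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, Providence, 1975.

[16] S.-L. Wu, S.-Q. Shen, *On the unique solution of the generalized absolute value equation*, Optim. Lett., **15** (2021), pp. 2017–2024.
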